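# Lifting every facet of the k-way equipartition polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polytope of partitions of a complete graph into $p\ge 2$ divisions of equal size $S\ge 3$. We prove that every facet has a defining inequality that still defines a facet, with zero coefficients on all new edges, after divisions are added. The same holds when the divisions are enlarged instead. The inequality may depend on the larger polytope. If at least two divisions are added, or if $p<S$, it is determined by a single lifting coefficient. This removes the validity and isolation assumptions from Mitchell's lifting theorem. We also give a necessary and sufficient facet criterion for valid inequalities that miss at least three vertices. The criterion shows that, for each $S\ge4$, Mitchell's three assumptions do not suffice for a prescribed inequality to lift to a facet.

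Keywords: Graph equipartition, facets, zero-lifting, clique partitioning.

## 1 Introduction

Let $V$ be the vertex set of a complete graph on $kS$ vertices. A **$k$-way equipartition** splits $V$ into $k$ *divisions* of $S$ vertices each. Its incidence vector has $x_{uv}=1$ when $u$ and $v$ share a division, and $x_{uv}=0$ otherwise. We write $Q(k,S)$ for the convex hull of these vectors. They all satisfy the *degree equations*

$$\sum_{e\in\delta(v)}x_e=S-1\qquad\forall v\in V .$$

An inequality for a small graph can be *zero-lifted* to a larger graph by giving every new edge the coefficient zero. We ask which facets can be carried from one equipartition polytope to another in this way.

The case of two divisions was studied by Conforti *et al.* [2, 3] and by de Souza and Laurent [13]; for related cones of cuts, see Deza *et al.* [4]. Mitchell [8] found the dimension of $Q(k,S)$ and gave the lifting theorem that is our starting point. It concerns a facet defining inequality for $Q(p,S)$ and makes two further assumptions. The inequality must remain valid for $Q(k,S)$, and each vertex must be isolated from the support in some equipartition that attains equality. As Mitchell observed, this already excludes the clique inequalities of [3]. Later work treats particular families of inequalities for partitions with size constraints; see Labbé and Özsoy [7], Sørensen [12], and Recalde *et al.* [11]. We know of no other general lifting theorem for $Q(k,S)$.

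A facet determines its inequality only up to scaling and the degree equations, and equivalent inequalities cease to be equivalent once they are zero-lifted. Our main result is that a good choice always exists. Let $p\ge2$ and $S\ge3$.

- For every $k>p$, **every** facet of $Q(p,S)$ has a defining inequality whose zero-lifting defines a facet of $Q(k,S)$ (Theorem 3). For $k\ge p+2$ or $p<S$, Theorem 2 gives a formula for it.
- For every $S'>S$, the same existence statement holds with $Q(p,S')$ in place of $Q(k,S)$ (Theorem 4).

Both results rest on an exact facet criterion (Theorem 1). In §4.4 we lift the clique inequalities in closed form and characterize the facets supported on a set of at least three and fewer than $k$ vertices. In §5 we show that the lifting theorem of [8] is false as stated. Corollary 1 gives a replacement that covers the use made of it in [8].

### 1.1 Notation

Throughout, $S\ge3$ and there are at least two divisions. For vertex sets $U$ and $W$, the set $E(U)$ consists of the edges inside $U$, and $x(U)$ is the sum of $x$ over $E(U)$. The sum over the edges between disjoint sets $U$ and $W$ is $x(U,W)$. We abbreviate $U\setminus\{v\}$ to $U-v$ and $U\cup\{v\}$ to $U+v$. For a vector $\alpha$ indexed by vertices, $\alpha(U):=\sum_{v\in U}\alpha_v$. The left side of the degree equation of $v$ is the *degree function* of $v$.

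A *root* of a valid inequality, or of its face, is an equipartition that attains equality. The *trace* of a partition on $U$ is the partition it induces on $U$, and the nonempty classes of the trace are its *parts*. The traces of $k$-way equipartitions are exactly the partitions of $U$ into at most $k$ parts of size at most $S$. Given $U$, we define the *deficiency vector* $d(x)\in\mathbb R^U$ by

$$d_v(x):=S-1-x(v,U-v).$$

Thus $d_v(x)=S-|B|$ when $v$ lies in the part $B$.

## 2 Polyhedral theory for equipartition polytopes

We use two known results.

**Lemma 1** *([8], Theorem 2.) The polytope $Q(k,S)$ has dimension $\binom{kS}{2}-kS$.*

So a linear function is constant on $Q(k,S)$ exactly when it is a combination of degree functions. A nonempty proper face given by $a^Tx\le b$ is a facet exactly when every linear function that is constant on its roots is a combination of $a^Tx$ and degree functions.

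**Lemma 2** *([3], Theorem 6.1.) If $|K|=2t+1$ and $3\le|K|\le S$, the clique inequality $x(K)\ge t^2$ defines a facet of $Q(2,S)$.*

A set and its complement give equivalent clique inequalities, so nothing is lost by requiring $|K|\le S$.

Now let $U\subset V$ with $|U|=pS$, and let $a^Tx\le b$ be an inequality on $E(U)$. Theorem 3 of [8] asserts that its zero-lifting defines a facet of $Q(k,S)$ under the following assumptions.

- **(M1)** It defines a facet of $Q(p,S)$.
- **(M2)** Its zero-lifting is valid for $Q(k,S)$.
- **(M3)** For each $v\in U$ there is a root in $Q(p,S)$ such that $a_{vy}=0$ for every other vertex $y$ in the division of $v$.

## 3 Polyhedral theory for the clustering polytope

Let $P(U,S)$ be the convex hull of the incidence vectors of the partitions of $U$ into parts of size at most $S$. It contains the origin and the unit vectors, so it has full dimension. Several classes of its facets are given by Sørensen [12]. For $|U|\le S$ it is the clique partitioning polytope of Grötschel and Wakabayashi [5], for which zero-lifting preserves facets; see Bandelt *et al.* [1].

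The triangle inequalities

$$x_{uv}+x_{uy}-x_{vy}\le1 \tag{1}$$

hold for all partitions, and they define proper faces of $Q(k,S)$.

## 4 Lifting theory for the k-way equipartition problem

Some of our tools are standard. Interchanging vertices is the basic device of [8], and the passage from $2S$ to $2S-1$ vertices appears in [2]. Normalizing by degree equations before lifting is familiar from the traveling salesman polytope [9]. We also use sequential lifting [10] and the choice of lifting coefficients as a vertex of a polyhedron [14]. In general these procedures place coefficients on the new edges. Our task is to show that none are needed.

### 4.1 A facet criterion

In this subsection, $V$ is the disjoint union of $U$ and $W$, with $|W|\ge2$. The vector $a\neq0$ is supported on $E(U)$, and $a^Tx\le b$ is valid for $Q(k,S)$ and has a root. Permuting $W$ takes roots to roots.

A combination of degree functions has coefficients $\mu_u+\mu_v$. If it is supported on $E(U)$, the triangles with two vertices in $W$ force $\mu=0$. In particular, our inequality defines a proper face.

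Call a division *open* if it meets $W$. Call $\alpha\in\mathbb R^U$ *level* if, in each root, all open divisions $C$ have the same value of $\alpha(C\cap U)$. This value may depend on the root. We consider three conditions.

- **(A)** Every $c\in\mathbb R^{E(U)}$ for which $c^Tx$ is constant on the roots is a multiple of $a$.
- **(B)** The only level vector is zero.
- **(C)** Either $|W|=3$, or some root has a division $C$ with $2\le|C\cap W|\le|W|-2$.

**Lemma 3** *If $|W|\ge3$ and the inequality defines a facet, then (A), (B) and (C) hold.*

**Proof:** Any function $c^Tx$ that is constant on the roots has the form $c_{uv}=\theta a_{uv}+\mu_u+\mu_v$. If $c$ is supported on $E(U)$ then $\mu=0$, which gives (A).

Let $\alpha$ be level and take distinct $w,w'\in W$. The function $\sum_{u\in U}\alpha_u(x_{uw}-x_{uw'})$ vanishes on the roots. Its coefficients on $E(W)$ are zero and $|W|\ge3$, so the corresponding $\mu$ vanishes on $W$. Hence $\alpha_u=\mu_u=-\alpha_u$ for all $u$, which gives (B).

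Suppose (C) fails, and take four vertices $1,2,3,4$ of $W$. The trace of each root on $W$ either consists of singletons or has a part of size at least $|W|-1$. So $x_{12}+x_{34}-x_{13}-x_{24}$ vanishes on the roots. This is impossible, because every $c$ of the form above has $c_{12}+c_{34}=c_{13}+c_{24}$. □

**Lemma 4** *The inequality defines a facet if $|W|\ge3$ and (A), (B) and (C) hold. It also does so if $|W|=2$, (A) holds, and every level vector is constant.*

**Proof:** Let $c^Tx$ be constant on the roots, and fix $u_0\in U$. By subtracting degree functions we may assume that $c_{wu_0}=0$ for all $w\in W$. Fix distinct $w,w'\in W$ and put $\phi_y:=c_{wy}-c_{w'y}$ for $y\ne w,w'$. If a root has $w$ and $w'$ in different divisions $C$ and $C'$, interchanging them shows that

$$\phi(C-w)=\phi(C'-w'). \tag{2}$$

Let $y,y'$ be two further vertices of $W$, if there are two. By (C) and symmetry, some root has a division that contains $w$ and $y$ but neither $w'$ nor $y'$. Interchanging $y$ and $y'$ changes the left side of (2) by $\phi_{y'}-\phi_y$. It changes the right side by $0$ or by $\phi_y-\phi_{y'}$. In both cases $\phi_y=\phi_{y'}$. So $\phi$ takes a single value $\beta$ on $W\setminus\{w,w'\}$. If this set is empty, put $\beta=0$.

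Any two open divisions of a root can be made to contain $w$ and $w'$ by permuting $W$. Both sides of (2) have $S-1$ terms, so the vector $(\phi_u-\beta)_{u\in U}$ is level. Under either hypothesis, $\phi$ is therefore constant. Since $\phi_{u_0}=0$, it is zero.

This holds for all $w,w'$. Hence $c$ has a single value $\kappa$ on $E(W)$, and a single value $\kappa_u$ on the edges from $u\in U$ to $W$. Subtract $\kappa/2$ times the degree function of each $w\in W$, and $\kappa_u-\kappa/2$ times that of each $u\in U$. What remains is supported on $E(U)$, so it is a multiple of $a$ by (A). □

Together, the two lemmas give the criterion.

**Theorem 1** *Let $a\ne0$ be supported on $E(U)$, where $|V\setminus U|\ge3$. Let $a^Tx\le b$ be valid for $Q(k,S)$ and have a root. It defines a facet if and only if (A), (B) and (C) hold.*

### 4.2 Adding divisions

Let $k>p$, and let $F$ be a facet of the polytope $Q(p,S)$ on $U\subset V$, defined by $a^Tx\le b$. Each root of $F$ extends to $V$ by adding divisions outside $U$.

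#### 4.2.1 Lifting with one coefficient

Call $u\in U$ *admissible* if no variable $x_{uv}$ vanishes identically on $F$. If $x_e$ vanishes on $F$, then $F$ is the face $x_e=0$, and different edges give different faces. So all but at most two vertices are admissible.

**Lemma 5** *If $u$ is admissible and $\sum_{v\in U-u}\alpha_vx_{uv}$ is constant on $F$, then $\alpha$ is constant on $U-u$.*

**Proof:** Suppose not. Any $S-1$ vertices can share a division with $u$, so the function is not constant on $Q(p,S)$. After a change of sign, $F$ is therefore its set of maximizers. Let $\tau$ be the $(S-1)$th largest of the numbers $\alpha_v$, and choose $v$ with $\alpha_v\ne\tau$.

If $\alpha_v<\tau$, then $x_{uv}=0$ on $F$, contrary to admissibility. If $\alpha_v>\tau$, then $x_{uv}=1$ on $F$. In that case $F$ is strictly contained in the proper face defined by (1), so it is not a facet. □

Fix an admissible vertex $u$, and put

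$$U':=U-u,\qquad N:=p\binom S2-(S-1).$$

Substituting $x_{uv}=S-1-x(v,U'-v)$, we may assume for the rest of §4.2.1 that $a$ is supported on $E(U')$.

For a trace on $U'$ with parts $B$ we have

$$2x(U')=(S-1)(pS-1)-\sum_B|B|\,(S-|B|).$$

There is at least one part of size less than $S$, and each such part contributes at least $S-1$ to the sum. Hence $x(U')\le N$, with equality exactly when there are $p$ parts. These have sizes $S,\dots,S,S-1$, and adding $u$ to the last one gives a $p$-way equipartition of $U$.

**Lemma 6** *Suppose that $a^Tx\le b$ is valid for $Q(k,S)$.*

1. *For $k\ge p+2$, it defines a facet if and only if the trace of some root on $U'$ has more than $p$ parts.*
2. *For $k=p+1$, it defines a facet if and only if the trace of some root on $U'$ has a part of size at most $S-2$.*

**Proof:** We apply Theorem 1 to $U'$, with $W=V\setminus U'$.

Let $c\in\mathbb R^{E(U')}$ be constant on the roots. It is then constant on $F$, so $c_{vy}=\theta a_{vy}+\mu_v+\mu_y$ on $E(U)$. The edges at $u$ give $\mu_v=-\mu_u$ for all $v\in U'$. Hence $c^Tx=\theta a^Tx+\kappa x(U')$ for some $\kappa$. If some root has more than $p$ parts, then $x(U')$ is not constant on the roots, so $\kappa=0$ and (A) holds. Otherwise $x(U')$ violates (A): it is constant on the roots, and it is not a multiple of $a^Tx$ because it is constant on $Q(p,S)$.

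Let $\alpha\in\mathbb R^{U'}$ be level. In an extended root of $F$, the division of $u$ is open, and there is also a division disjoint from $U'$. So $\sum_v\alpha_vx_{uv}=0$ on $F$. By Lemma 5, $\alpha$ is constant, and hence zero. Thus (B) always holds.

If $k\ge p+2$, a division outside $U$ gives (C). If $k=p+1$, then $|W|=S+1$, and (C) says that some root has a part of size at most $S-2$. Such a root has more than $p$ parts. □

Define

$$\lambda_k:=\max\ \frac{a^Tx-b}{N-x(U')}, \tag{3}$$

where $x$ ranges over the partitions of $U'$ into at least $p+1$ and at most $k$ parts, each of size at most $S$.

**Theorem 2** *Suppose $k\ge p+2$, or $k=p+1$ and $p<S$. Among the inequalities*

$$a^Tx+\lambda\,x(U')\le b+\lambda N, \tag{4}$$

*all of which define $F$ on $Q(p,S)$, exactly one defines a facet of $Q(k,S)$. It is the one with $\lambda=\lambda_k$.*

**Proof:** Traces with $p$ parts satisfy (4) for every $\lambda$. By (3), the inequality is invalid for $\lambda<\lambda_k$. For $\lambda>\lambda_k$ it is valid, but all its roots have $p$ parts, so Lemma 6 shows that it is not facet defining.

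For $\lambda=\lambda_k$ it is valid and has a root with more than $p$ parts. This suffices when $k\ge p+2$. When $p<S$ we have $(p+1)(S-1)>pS-1$, so one of these parts has size at most $S-2$. □

Lemma 6 also shows that, in this setting, it is enough to have (M3) at a single vertex.

**Corollary 1** *Assume (M1) and (M2), and let some admissible vertex $u$ meet no edge of the support. If the condition in (M3) holds for one vertex $v\ne u$, then the inequality defines a facet of $Q(k,S)$.*

**Proof:** Take the root given for $v$, and interchange $v$ with a vertex outside $U$. The result is a root in which $\{v\}$ is a part, so Lemma 6 applies. □

For the cycle inequalities lifted in [8], any vertex off the cycle can serve as $u$.

#### 4.2.2 Adding a single division

It remains to treat $k=p+1$ for all $p$. Here we use the whole family of inequalities

$$a^Tx-\mu^Td(x)\le b,\qquad\mu\in\mathbb R^U, \tag{5}$$

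where $d$ is taken with respect to $U$. Each of them defines $F$ on $Q(p,S)$. The coefficient of $x_{yz}$ is $a_{yz}+\mu_y+\mu_z$. From now on $W=V\setminus U$.

**Lemma 7** *Suppose (5) is valid for $Q(k,S)$ with $k>p$, or for $Q(p,S')$ with $S'>S$. If the deficiency vectors of its roots span $\mathbb R^U$, then (A) holds.*

**Proof:** In both cases every root of $F$ is the trace of a root. Let $\bar a$ be the coefficient vector of (5), and let $c\in\mathbb R^{E(U)}$ be constant on the roots. Since $F$ is a facet, $c^Tx$ equals $\theta\bar a^Tx+\gamma^Td(x)$ plus a constant, for some $\theta$ and $\gamma$. So $\gamma^Td(x)$ is constant on the roots. It is zero on $F$, hence on all roots, and therefore $\gamma=0$. □

Let $T$ be a set of $S$ vertices and fix $v\in T$. Adding $\mu_y+\mu_z$ to the weight of each edge $yz$ changes the weight of the cut $(J,T\setminus J)$ by

$$m_J(\mu):=(S-|J|)\,\mu(J)+|J|\,\mu(T\setminus J).$$

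The $S$ forms $m_{\{y\}}(\mu)=(S-2)\mu_y+\mu(T)$ are linearly independent. Define $\nu\in\mathbb R^T$ by $\nu_v=2S-3$ and $\nu_y=-1$ for $y\neq v$. Then

$$m_J(\nu)=2|J|(|J|-1)\qquad\text{for }J\subseteq T-v. \tag{6}$$

**Lemma 8** *There is a $\mu\in\mathbb R^T$ such that, with edge weights $a_{yz}+\mu_y+\mu_z$,*

- *every cut of $T$ has nonnegative weight;*
- *the cut $(\{y\},T-y)$ has weight zero for every $y\ne v$;*
- *some cut $(J,T\setminus J)$ with $J\subseteq T-v$ and $2\le|J|\le\max\{2,S-2\}$ has weight zero.*

**Proof:** Choose $\mu^0$ so that all $S$ singleton cuts have weight zero. By (6), there is a least $\theta$ for which $\mu=\mu^0+\theta\nu$ makes all cuts nonnegative. The first two properties then hold. The cut with $J=T-v$ has weight $2\theta(S-1)(S-2)$, so $\theta\ge0$.

If $\theta>0$, a cut that determines $\theta$ has $2\le|J|\le S-2$. If $\theta=0$, all singleton cuts have weight zero, so the total edge weight is zero. Every edge lies in the same number of cuts, so the cut weights sum to zero. They are then all zero, and any $J$ of size two will do. □

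**Lemma 9** *For some $\mu$, inequality (5) defines a facet of $Q(p+1,S)$.*

**Proof:** For a $(p+1)$-way equipartition $x$, let $D(x)$ be the support of the nonnegative vector $d(x)$. It is the union of the parts of size less than $S$, so $|D(x)|$ is a multiple of $S$. Whether $x$ satisfies (5) depends only on the entries of $\mu$ in $D(x)$. If $D(x)$ is empty, then (5) holds. Otherwise the trace has $p+1$ parts. The open divisions then correspond to the parts inside $D(x)$, and there are at least two of them.

Let $T$ be a division of a root $x^0$ of $F$, and choose $\mu$ on $T$ by Lemma 8. If $\emptyset\ne D(x)\subseteq T$, the trace of $x$ arises from a $p$-way equipartition by cutting the division $T$ in two. This lowers the left side of (5) by the weight of the cut, so (5) holds. Cutting $T$ in $x^0$ along any of the zero cuts of Lemma 8 gives a root. We call these the *initial roots*.

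List $U\setminus T$ as $v_1,v_2,\dots$. In this order, let $\mu_{v_i}$ be the least number for which (5) holds for all $x$ with

$$v_i\in D(x)\subseteq T\cup\{v_1,\dots,v_i\}.$$

Such $x$ exist, for instance with the parts $\{v_i\}$ and $T-v$. One of them, say $x^i$, is a root. When all entries have been chosen, (5) is valid.

For (A), let $\gamma$ be orthogonal to the deficiency vectors of all roots. The initial roots give $m_{\{y\}}(\gamma)=0$ for $y\in T-v$, so $\gamma$ is a multiple of $\nu$ on $T$. They also give $m_J(\gamma)=0$, so $\gamma$ vanishes on $T$ by (6). The roots $x^1,x^2,\dots$ now give $\gamma_{v_i}=0$ in turn. Lemma 7 applies.

For (B), let $\alpha$ be level. The initial roots give $\alpha_y=\alpha(T)/2$ for $y\in T-v$, and $\alpha(J)=\alpha(T)/2$. Since $|J|\ge2$, we get $\alpha(T)=0$, and so $\alpha$ vanishes on $T$. Suppose it also vanishes on $v_1,\dots,v_{i-1}$. Comparing the division of $v_i$ in $x^i$ with another open division gives $\alpha_{v_i}=0$.

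For (C), note that $|W|=S$. If $S\ge4$, the initial root for $J$ has a division with $S-|J|$ vertices of $W$, and $2\le S-|J|\le S-2$. The result follows from Theorem 1. □

Theorem 2 and Lemma 9 now yield our main result.

**Theorem 3** *Let $S\ge3$ and $k>p\ge2$. Every facet of $Q(p,S)$ has a defining inequality whose zero-lifting defines a facet of $Q(k,S)$.*

### 4.3 Enlarging divisions

We keep $U$, $F$ and $d$ as above, and now hold the number of divisions fixed.

**Theorem 4** *Let $p\ge2$ and $S'>S\ge3$. Every facet of $Q(p,S)$ has a defining inequality whose zero-lifting defines a facet of $Q(p,S')$.*

**Proof:** For an equipartition $x$ of $V$ with divisions $C_1,\dots,C_p$, put $\epsilon_i:=|C_i\cap U|-S$ and $\sigma:=\sum_i\epsilon_i^2$. Then $\sum_i\epsilon_i=0$ and $\sum_{y\in U}d_y(x)=-\sigma$.

Fix $v\in U$, and let $\eta_v=1$ and $\eta_y=-1$ for $y\in U-v$. If $v\in C_i$, then

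$$\eta^Td(x)=\sigma-2\epsilon_i\ \ge\ \sum_j|\epsilon_j|-2\epsilon_i\ \ge\ 0 .$$

This quantity is zero in just two cases. Either $\epsilon=0$, or $\epsilon_i=1$ and the only other nonzero entry is a single $-1$. In the second case we call $x$ *nearly balanced*.

Let $x^*$ maximize $a^Tx$ over the nearly balanced equipartitions, and put $\theta=(a^Tx^*-b)/2$. For large $\rho$, the inequality

$$a^Tx-\theta\sigma-\rho\,\eta^Td(x)\le b$$

is valid, has the form (5), and has $x^*$ as a root.

Let $M$ be the polyhedron of all $\mu$ for which (5) is valid. The vector $d(x^*)$ is not constant and has nonzero sum, so its permutations span $\mathbb R^U$. They are all deficiency vectors, so $M$ is pointed. The face of $M$ on which $x^*$ is a root is nonempty, and we choose $\mu$ to be a vertex of it. The deficiency vectors of the roots then span $\mathbb R^U$, and (A) holds by Lemma 7.

Let $\alpha$ be level. A root of $F$ extends to a root in which all divisions are open, so each of its divisions has $\alpha$-weight $\alpha(U)/p$. Hence $\sum_{y\in U-u}\alpha_yx_{uy}$ is constant on $F$ for every $u\in U$. Lemma 5, applied to two admissible vertices, shows that $\alpha$ is constant. If $|W|=2$, Lemma 4 completes the proof.

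Otherwise $p\ge3$ or $S'\ge S+2$. Then $x^*$ has two open divisions that meet $U$ in sets of different sizes. So $\alpha=0$, and (B) holds.

If $S'\ge S+2$, any extended root of $F$ gives (C). If $S'=S+1$, then $|W|=p$ and $x^*$ has a division with exactly two vertices of $W$, so (C) holds again. □

Applying Theorems 3 and 4 in succession carries every facet of $Q(p,S)$ to a facet of $Q(k,S')$, for any $k\ge p$ and $S'\ge S$.

### 4.4 Families of facets

#### 4.4.1 Inequalities from the equipartition polytope

For the clique inequalities, one lifting works for every $k$.

**Theorem 5** *Let $K\subset U'\subset V$, with $|U'|=2S-1$, $|K|=2t+1$ and $3\le|K|\le S$. For every $k\ge2$, the inequality*

$$t\,x(U')-(S-2)\,x(K)\le t(S-1)^2-(S-2)t^2 \tag{7}$$

*defines a facet of $Q(k,S)$.*

**Proof:** A trace on $U'$ with two parts has $x(U')=(S-1)^2$. For such traces (7) is the clique inequality, so Lemma 2 settles $k=2$.

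Put $r:=S-2-t$ and $L:=U'\setminus K$. Then $t\le r+1$ and $|L|=2r+2\ge S-1$. A part of *type* $(i,j)$, with $i$ vertices in $K$ and $j$ in $L$, contributes

$$f(i,j)=t\binom j2+tij-r\binom i2$$

to the left side. Note that

$$f(i+1,j)-f(i,j)=tj-ri. \tag{8}$$

Parts of types $(t,r+2)$ and $(t+1,r)$ attain equality in (7). By (8), so do parts of types $(t,r+2)$, $(t,r)$ and $(1,0)$.

To prove validity, take a partition of $U'$ into parts of size at most $S$ that maximizes the left side. At most one part has size $S$. At most one smaller part meets $L$, since otherwise moving a vertex of $L$ from the smaller of two such parts to the larger would increase the value. Some part of size $S$ must meet $L$. If not, $L$ would itself be a part of size $S-1$, and moving a vertex of $K$ into it would increase the value.

Let the part of size $S$ have type $(t-c,r+2+c)$. The remaining $j=r-c\ge0$ vertices of $L$ lie together, and parts inside $K$ contribute at most zero. So the maximum is at most

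$$f(t-c,r+2+c)+f(i,j)\quad\text{for some } 0\le i\le t+1+c .$$

If $c\le0$, then $j\ge r$, and (8) gives $f(i,j)\le f(t+1+c,j)$. The resulting bound is the value of a trace with two parts, so (7) holds.

Now let $1\le c\le r$. Direct calculation gives

$$2f(t,r)=(S-2)tr,\qquad 2f(t-c,r+2+c)-2f(t,r+2)=(S-2)(2tc-c^2-c).$$

It therefore suffices to show that

$$2f(i,j)\le(S-2)(tr-2tc+c^2+c). \tag{9}$$

Maximizing over real $i$ gives

$$2f(i,j)\le(S-2)\frac{tj^2}{r}+\frac r4=(S-2)\Big(tr-2tc+\frac{tc^2}{r}\Big)+\frac r4 ,$$

which proves (9) when $t\le r$. If $t=r+1$, then (8) and $j<r$ show that the maximum over integers occurs at $i=j+1$. There $2f(i,j)=(2r+3)j^2+j$. The right side of (9) is $(2r+1)(j^2+j)$, which exceeds this by $2j(r-j)\ge0$. So (7) is valid.

Finally, let $k\ge3$ and take $u\notin U'$. In a root of the clique inequality on $U'+u$, the vertex $u$ can share its division with any $t$ vertices of $K$ and any $r+1$ vertices of $L$. So $u$ is admissible. We found a root with three parts, one of them a singleton, and Lemma 6 applies. □

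#### 4.4.2 Inequalities from the clustering polytope

When $k$ is large, assumption (M1) is not needed either.

**Theorem 6** *Let $3\le|U|<k$. An inequality on $E(U)$ defines a facet of $Q(k,S)$ if and only if it defines a facet of $P(U,S)$ and is not a positive multiple of a degree inequality $x(v,U-v)\le S-1$.*

**Proof:** The projection of $Q(k,S)$ onto $\mathbb R^{E(U)}$ is $P(U,S)$. We may assume that the inequality $a^Tx\le b$ is valid, has a root, and has $a\ne0$. Condition (A) then says that it defines a facet of $P(U,S)$.

Every equipartition has a division disjoint from $U$, and $|W|\ge S+2$. So (C) holds. Moreover, $\alpha$ is level exactly when $\alpha(B)=0$ for every part $B$ of size less than $S$ in every root. For the degree inequality of $v$, the unit vector at $v$ is level, so (B) fails.

Now take any other facet of $P(U,S)$. No $d_v$ vanishes identically on it. Suppose that $\alpha\ne0$ is level. The nonconstant affine function

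$$\alpha^Td(x)=\sum_B(S-|B|)\,\alpha(B)$$

vanishes on the facet. After a change of sign, it is a positive multiple of $b-a^Tx$. If $\alpha\ge0$, some $d_v$ would vanish on the facet. So $\alpha_v<0$ for some $v$.

Take a root in which $v$ lies in a part $B$ with $|B|<S$. Since $\alpha(B)=0$, we have $|B|\ge2$. Splitting $B$ into $\{v\}$ and $B-v$ gives a trace with $\alpha^Td(x)=\alpha_v(|B|-2)\le0$. By validity, this is again the trace of a root. Its part $\{v\}$ forces $\alpha_v=0$, a contradiction. Hence (B) holds. □

A degree inequality has at most one tight partition of $U$ when $|U|\le S$, so we obtain the following.

**Corollary 2** *If $3\le q\le\min\{S,k-1\}$, every facet of the clique partitioning polytope on $q$ vertices zero-lifts to a facet of $Q(k,S)$.*

## 5 The three assumptions are not sufficient

We construct an inequality that satisfies (M1)–(M3) but whose zero-lifting is the average of two different valid inequalities.

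Let $S\ge4$, and let $X$ and $Y$ be disjoint sets of $13S$ vertices each, called the *sides*. Choose $X_0\subset X$, identified with the integers modulo 10, and $Y_0=\{z_0,z_5\}\subset Y$. Put $Z=X_0\cup Y_0$, $X_1=X\setminus Z$ and $Y_1=Y\setminus Z$. A set is *mixed* if it meets both sides. The first lemma uses partitions of a cycle into arcs, as in the theory of chorded cycle inequalities [6].

**Lemma 10** *There are an affine function $h$ on $\mathbb R^{E(Z)}$ and partitions $R_v$ of $Z$, one for each $v\in Z$, with the following properties.*

1. *Every partition of $Z$ has $h\le1$, and $h\le0$ if no part is mixed.*
2. *Each $R_v$ has $h=1$. It has five parts, each of size at most four, and one of them is $\{v\}$.*
3. *Exactly one part of $R_v$ is mixed, and this part has exactly one vertex on the side opposite to $v$.*

**Proof:** Let $E_1$ consist of the 20 pairs in $X_0$ at cyclic distance one or two, and let $E_2=E(X_0)\setminus E_1$. Put

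$$q(x)=9-\sum_{e\in E_1}x_e+12\sum_{e\in E_2}x_e .$$

If an edge of $E_2$ is used, then $q\ge1$. Otherwise every part of the trace on $X_0$ has at most three vertices, and the parts of size three are arcs. In that case $q+1$ is the number of smaller parts. So $q\ge0$, with equality exactly for the ten traces

$$P_i:\quad\{i\},\ \{i+1,i+2,i+3\},\ \{i+4,i+5,i+6\},\ \{i+7,i+8,i+9\}.$$

For $j\in\{0,5\}$, put $\ell_j=x_{z_j,j}+x_{z_j,j+6}-x_{z_j,j+7}-x_{z_j,j+9}$, and define $h=\ell_0+\ell_5-4q$. Then $h\le0$ if $q\ge1$ or if no part is mixed.

Suppose the trace on $X_0$ is $P_i$. Then $\ell_0$ is positive only when $z_0$ joins $\{0\}$, $\{6\}$, $\{0,1,2\}$ or $\{4,5,6\}$, and in these cases $\ell_0=1$. These sets occur only for $i\in I:=\{0,3,6,7,9\}$, and each such $P_i$ contains one of the two arcs. The same holds for $\ell_5$ after a shift by five. Since $I+5$ is the complement of $I$, we get $h\le1$.

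For $i\in I$, form $R_i$ from $P_i$ by attaching $z_0$ to one of the two arcs and leaving $z_5$ alone. Form $R_{z_5}$ from $P_0$ by attaching $z_0$ to $\{0\}$ and leaving $z_5$ alone. Shifting by five, and interchanging $z_0$ and $z_5$, gives the remaining partitions. □

Call a 26-way equipartition of $X\cup Y$ *special* if its trace on $Z$ is some $R_v$ and $x(X,Y)=2(S-1)$. For $v\in X$ we build one as follows.

1. Start from $R_v$ if $v\in X_0$, and from $R_0$ otherwise.
2. Complete $\{v\}$ to a division with vertices of $Y_1$, and complete the mixed part with vertices of $X_1$.
3. Complete every other part from its own side, and cut what remains of $X_1$ and of $Y_1$ into divisions.

The last step is possible because the two mixed divisions together contain $S$ vertices of each side. It leaves at least one division inside each of $X_1$ and $Y_1$. For $v\in Y$ we reverse the sides and use $R_{z_0}$ in place of $R_0$.

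Let $G$ be the polyhedron of affine functions $g$ on $\mathbb R^{E(Z)}$ such that $g(x)\le x(X,Y)$ on $Q(26,S)$. The traces on $Z$ affinely span $\mathbb R^{E(Z)}$, so $G$ is pointed. An equipartition with a mixed division has at least two of them, and then $x(X,Y)\ge2(S-1)$. By Lemma 10, the function $2(S-1)h$ lies in $G$ and attains equality at all special equipartitions.

The members of $G$ with this equality property therefore form a nonempty face. Let $g$ be a vertex of that face. Our inequality is

$$x(X)+x(Y)+g(x)\le13S(S-1). \tag{10}$$

It is the average of the two inequalities

$$2x(X)+g(x)\le13S(S-1),\qquad 2x(Y)+g(x)\le13S(S-1). \tag{11}$$

On $Q(26,S)$, all three are equivalent to $g(x)\le x(X,Y)$. Every special equipartition is a root. Since $g$ is a vertex of $G$, the traces of the roots on $Z$ affinely span $\mathbb R^{E(Z)}$.

**Lemma 11** *Inequality (10) defines a facet of $Q(26,S)$.*

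**Proof:** We apply Theorem 1 to the first inequality in (11), with $W=Y_1$. Each vertex of $X\cup Y_0$ shares its division with $S-1$ vertices of $Y_1$ in one of the special equipartitions built above. These also have a division inside $Y_1$. This gives (B) and (C).

For (A), let $c\in\mathbb R^{E(X\cup Y_0)}$ be constant on the roots. Fix $v\in X_0$ and a set $T\subseteq X_1+v$ of size $S+1$. For each $y\in T$ there is a special equipartition with trace $R_v$ in which $T-y$ is a division and $\{y\}$ is completed from $Y_1$. All other choices can be made independently of $y$. So the sum of $c$ over $E(T-y)$ does not depend on $y$.

Hence, for distinct $y,y'\in X_1+v$, the numbers $c_{yw}-c_{y'w}$ sum to zero over any $S-1$ other vertices $w$ of $X_1+v$. There are more than $S-1$ such vertices, so each of these numbers is zero. Thus $c$ is constant on $E(X_1+v)$. As $v$ was arbitrary, $c$ takes a single value $\kappa$ on $E(X)\setminus E(Z)$.

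Next, take the special equipartition built for $z\in Y_0$, in which $z$ lies with an arbitrary set of $S-1$ vertices of $X_1$. Interchanging $z$ with a vertex of a division inside $Y_1$ gives another special equipartition. So the numbers $c_{zw}$ sum to zero over every such set, and they all vanish.

Subtracting $\kappa/2$ times $2x(X)+g(x)$ from $c^Tx$ now leaves an affine function on $\mathbb R^{E(Z)}$ that is constant on the roots. Its linear part is zero, which proves (A). □

**Lemma 12** *Both inequalities in (11) are valid for $Q(k,S)$ for every $k>26$.*

**Proof:** Take a $k$-way equipartition. At most twelve divisions meet $Z$; keep their intersections with $X\cup Z$. Regroup the other vertices of $X$ into sets of size $S$ and at most one smaller set. By convexity this does not decrease $x(X)$.

At most thirteen sets are incomplete. Complete them from $Y_1$, which has at least $13(S-1)$ vertices, and cut the rest of $Y_1$ into divisions. We obtain a 26-way equipartition of $X\cup Y$ with the same value of $g$ and at least the same value of $x(X)$. This proves the first inequality. The second follows in the same way, since $|X_1|\ge13(S-1)$. □

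**Theorem 7** *Let $S\ge4$, $p=26$ and $k>26$. Inequality (10) satisfies (M1), (M2) and (M3), but it does not define a facet of $Q(k,S)$.*

**Proof:** Lemmas 11 and 12 give (M1) and (M2). Edges between the sides that are not in $E(Z)$ have coefficient zero. So the special equipartition built for $v$ gives (M3) at $v$.

Every root of (10) in $Q(k,S)$ attains equality in both inequalities (11), so it satisfies $x(X)-x(Y)=0$. This function is not a multiple of the linear part of (10), which has coefficient one on both $E(X_1)$ and $E(Y_1)$. Hence (A) fails. □

The gap in [8] lies in its Lemma 10. The columns obtained by interchanging an old and a new vertex are given the block form that they would have for one fixed equipartition. However, using (M3) may require a different equipartition for each old vertex.

## 6 Conclusions

For divisions of size at least three, no facet of an equipartition polytope is lost when divisions are added or enlarged. Each one can be rewritten with the degree equations so that it needs no coefficients on the new edges. For a prescribed valid inequality that misses at least three vertices, Theorem 1 determines whether it defines a facet.

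The coefficient $\lambda_k$ in (3) is nondecreasing in $k$ and constant for $k\ge pS-1$, so a single inequality serves for all large $k$. For the clique facets, a single inequality serves for every $k\ge2$. We do not know whether every facet has such a representation. It would also be useful to test the inequalities (7) in a branch-and-cut algorithm.
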